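\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Img}{Im}

\begin{document}

\title{Majority Boolean Networks With $(2k+1)$-Regular Dependency Graphs Need $\Omega(n\log k/k)$ Control Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A basic question about a Boolean network (BN) is how many of its nodes must be controlled so that every state can be reached from every other. We study this question for $n$-node BNs in which each node takes the majority of $d=2k+1\geq 3$ inputs and is an input of $d$ nodes. Fok, Wong and Ching recently proved a general lower bound of order $n/k^{3}$. We first prove the explicit bound $n/(25(k+3))$, which is larger than theirs for all $k\geq2$. We then show that at most $2^{n-cn(\ln d)/d}$ states have a predecessor, where $c>0$ is an absolute constant, and deduce that at least $cn(\ln d)/d$ control nodes are needed. The bound on the number of states is sharp up to the value of $c$ whenever $d+1$ divides $n$. Finally, if any two nodes share at most $\lambda$ inputs, then $\Omega(n/\lambda^{4})$ control nodes are needed, with a constant that does not depend on the degree.
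\end{abstract}

\section{Introduction}\label{section:intro}

Boolean networks (BNs) go back to Kauffman's work on gene regulation \cite{Kauffman}, and they are now a standard discrete model of systems with many interacting parts. An intervention in such a system is modeled by overriding the values of selected nodes. Since each overridden node has a cost, one wants to know how few of them are enough.

This is the minimal controllability problem, and several versions of it have been studied. Kim et al.\ computed small sets of nodes that steer biological networks to a prescribed state \cite{Kim}. Weiss et al.\ treated the problem for conjunctive BNs \cite{Weiss}, and Sun et al.\ obtained bounds for several types of BNs with degree constraints \cite{Sun}.

The present paper concerns $n$-node BNs with the majority rule and a $(2k+1)$-regular dependency graph. Fok, Sun, Akutsu and Ching constructed controllable BNs of this type in which the proportion of control nodes tends to $k/(2k+2)$ \cite{FSAC}. They also gave a lower bound, which is linear in $n$ when the control time is bounded. Fok, Wong and Ching removed the restriction on the time and proved a lower bound of order $n/k^{3}$ \cite[Corollary 5.8]{FWC}. To our knowledge, this is the best general lower bound so far. Their starting point, which is also ours, is that the update rules of the uncontrolled nodes must form a surjective function.

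Related questions arise in other areas. Kuntewar and Sarma studied how to find a string outside the range of a monotone circuit that has more outputs than inputs, each output reading three inputs \cite{KS}. Kim and Roche \cite{KimRoche} and Talagrand \cite{Talagrand} showed that fewer than $(1-c)n$ random half-cubes typically have empty intersection, for a constant $c>0$. Kabashima analyzed random orthogonal constraints by the replica method \cite{Kabashima}. In our setting the outputs are fewer than the inputs and the graph is not random, so these results do not apply.

We prove three lower bounds for the size of a control-node set $U$ that renders such a BN controllable. Write $d=2k+1\geq3$, and let $c,c'$ denote positive absolute constants. The first bound is $|U|\geq n/(25(k+3))$ (Corollary \ref{cor:explicit}). It exceeds the bound of \cite{FWC} for every $k\geq 2$, by a factor of order $k^{2}$. The second, which is our main result, is
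\[
|U|\geq c\,\frac{\ln d}{d}\,n
\]
(Corollary \ref{cor:main}). It follows from an upper bound on the number of states that have a predecessor (Theorem \ref{thm:image}). That upper bound is sharp up to the constant when $d+1$ divides $n$, so counting these states cannot give a general lower bound of larger order. The third bound is $|U|\geq c'n/\lambda^{4}$ for BNs in which any two nodes share at most $\lambda$ inputs (Theorem \ref{thm:codegree}). For bounded $\lambda$, it determines the minimum size of $U$ up to a factor independent of the degree. We do not determine whether the dependence on the degree can be removed for all graphs.

Section \ref{section:prelim} fixes the notation and lists the known results that we use. Section \ref{section:explicit} proves the explicit bound. Section \ref{section:correlation} shows that the input and the output of a vector-valued threshold function are correlated when both have nearly full entropy. Section \ref{section:majority} uses this to prove the other two bounds and compares our results with the earlier one. Section \ref{section:conclusions} closes with open questions.

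\section{Preliminaries}\label{section:prelim}

We write the two Boolean values as $-1$ and $1$. A BN with node set $V=\{x_{1},\ldots,x_{n}\}$ is given by its update rule $F=(f_{1},\ldots,f_{n}):\{\pm1\}^{n}\to\{\pm1\}^{n}$. With a control-node set $U\subseteq V$, it evolves by
\[
x_{i}(t+1)=
\begin{cases}
f_{i}(x(t)) & \text{if } x_{i}\notin U,\\
u_{i}(t)f_{i}(x(t)) & \text{if } x_{i}\in U,
\end{cases}
\]
where the signals $u_{i}(t)\in\{\pm1\}$ may be chosen freely. We say that $U$ \emph{renders the BN controllable} if suitable signals lead from any state to any other state in finitely many steps.

Functions of one real variable are applied to vectors coordinatewise, and $\sgn(0)=1$. Throughout, $k\geq1$ is an integer and $d=2k+1$.

\begin{definition}
A BN is a \emph{$d$-$d$-MAJORITY-BN} if $F(x)=\sgn(Ax)$, where $A\in\{0,1\}^{n\times n}$ has all row sums and all column sums equal to $d$. The input set of the $i$-th node is $T_{i}=\{j:A_{ij}=1\}$. The \emph{codegree} of the BN is $\max_{i\neq i'}|T_{i}\cap T_{i'}|$.
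\end{definition}

Controllability enters our proofs only through the next result. It holds because the last step of a trajectory must produce the prescribed values outside $U$.

\begin{theorem}[{\cite[Theorem 4.3]{FWC}}]\label{thm:surjective}
If $U$ renders a BN controllable, then the function $(f_{i})_{x_{i}\notin U}:\{\pm1\}^{n}\to\{\pm1\}^{n-|U|}$ is surjective. In particular, $|\Img F|\geq 2^{n-|U|}$.
\end{theorem}

We use $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\|\cdot\|_{F}$ for the Frobenius norm, and $\|\cdot\|_{L^{2}}$ for the root mean square of a real random variable. The entropy $H$ and the binary entropy function $h$ use natural logarithms. The \emph{deficiency} of a random vector $X\in\{\pm1\}^{n}$ is
\[
D(X)=n\ln2-H(X),
\]
which is its relative entropy with respect to the uniform distribution. We write $X_{T}=(X_{j})_{j\in T}$, and $\Xi$ always denotes a uniformly distributed vector in $\{\pm1\}^{n}$. Probability spaces are enlarged whenever a coupling requires it.

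\begin{lemma}[Known facts]\label{lemma:tools}
Let $X$ be a random vector in $\{\pm1\}^{n}$.
\begin{enumerate}
\item[(a)] For every $f:\{\pm1\}^{n}\to\R$, we have $\E f(X)\leq D(X)+\ln\E e^{f(\Xi)}$.
\item[(b)] If each index lies in at most $d$ of the sets $T_{i}$, then $\sum_{i}D(X_{T_{i}})\leq d\,D(X)$.
\item[(c)] Let $\zeta$ be a random variable with finitely many values. There is a uniform vector $\Xi$, independent of $\zeta$, such that the expected number of coordinates in which $X$ and $\Xi$ differ is at most $\sqrt{n(D(X)+H(\zeta))/2}$.
\item[(d)] There is an absolute constant $\kappa>0$ such that $\Pr(\|P\Xi\|^{2}\leq r/4)\leq2e^{-\kappa r}$ for every orthogonal projection $P$ of rank $r$.
\item[(e)] Let $0<p\leq1/2$ and $v\in\R^{n}$. As $\theta$ ranges over a subspace of $\R^{n}$ of dimension at most $pn$, the vector $\sgn(\theta-v)$ takes at most $\sum_{l\leq pn}\binom{n}{l}\leq e^{h(p)n}$ values.
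\end{enumerate}
\end{lemma}

Part (a) is the Gibbs variational inequality, and part (b) is Shearer's lemma in the form of \cite[Corollary 2.8]{GLSS}. For constant $\zeta$, part (c) is Marton's inequality \cite{Marton}. The general case follows by applying it conditionally on each value of $\zeta$, and using $H(X\mid\zeta)\geq H(X)-H(\zeta)$ and Jensen's inequality. Part (d) follows from \cite[Theorem 2.1]{RV}. Part (e) follows from the Sauer--Shelah lemma \cite{Sauer}, because the sign vectors of an affine subspace of dimension $r$ cannot shatter $r+1$ coordinates.

\section{An Explicit General Lower Bound}\label{section:explicit}

In this section, we first turn surjectivity into a statement about convex sets (Lemma \ref{lemma:convex}). We then estimate the trace of one matrix in two ways (Theorem \ref{thm:trace}), and obtain the explicit bound as a corollary.

\begin{lemma}\label{lemma:convex}
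Let $\bar A\in\{0,1\}^{m\times n}$ have all row sums equal to $d$. If $x\mapsto\sgn(\bar Ax)$ maps $\{\pm1\}^{n}$ onto $\{\pm1\}^{m}$, then $\bar A[-1,1]^{n}\supseteq[-1,1]^{m}$. In particular, $\bar A$ has rank $m$.
\end{lemma}

\begin{proof}
Given $w\in\R^{m}$, choose $x\in\{\pm1\}^{n}$ with $\sgn(\bar Ax)=\sgn(w)$. The entries of $\bar Ax$ are odd integers, so $\langle w,\bar Ax\rangle\geq\sum_{i}|w_{i}|$. Hence no hyperplane strictly separates a point of $[-1,1]^{m}$ from the compact convex set $\bar A[-1,1]^{n}$.
\end{proof}

\begin{theorem}\label{thm:trace}
Let $\bar A$ satisfy the assumptions of Lemma \ref{lemma:convex} and have all column sums at most $d$. For $q\in(0,1)$, put $p=(1-q)^{d}$ and $r=\sqrt{q/(1-q)}$. Then
\begin{equation}\label{eq:trace}
(2p-1)\Big(1-\frac1d\Big)m-2(n-m)\leq\frac{\sqrt{n(n-m)}}{r}.
\end{equation}
\end{theorem}

\begin{proof}
Let $Q$ contain each element of $\{1,\ldots,n\}$ independently with probability $q$. The random variables
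\[
\chi_{j}=\frac{\mathbf 1[j\in Q]-q}{\sqrt{q(1-q)}}\qquad(j=1,\ldots,n)
\]
are orthonormal. Let $y_{i}=1$ if $Q$ meets the support of the $i$-th row of $\bar A$, and let $y_{i}=-1$ otherwise. Then
\[
\E y_{i}=1-2p,\qquad \E[y_{i}\chi_{j}]=2\sqrt{q(1-q)}\,(1-q)^{d-1}\bar A_{ij}=2rp\bar A_{ij}.
\]
By Lemma \ref{lemma:convex}, for each value of $Q$ we can choose $x\in[-1,1]^{n}$ with $\bar Ax=y$. The $n\times n$ matrix $N=\E[x\chi^{T}]$ then satisfies $\bar AN=2rp\bar A$.

Let $\Pi$ be the orthogonal projection onto $\ker\bar A$, which has dimension $n-m$. The columns of $N-2rpI$ lie in this kernel, so $(I-\Pi)N=2rp(I-\Pi)$. Bessel's inequality gives $\|N\|_{F}^{2}\leq\sum_{j}\E x_{j}^{2}\leq n$. Therefore
\begin{equation}\label{eq:trace_lower}
\tr N=2rpm+\tr(\Pi N)\geq2rpm-\|\Pi\|_{F}\|N\|_{F}\geq 2rpm-\sqrt{n(n-m)}.
\end{equation}

For an upper bound, note that $x_{j}\leq1$ implies $N_{jj}\leq r(1-\E x_{j})$. Let $c_{j}\leq d$ be the $j$-th column sum of $\bar A$. Since $\sum_{j}(d-c_{j})=d(n-m)$, we have
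\[
d\sum_{j}x_{j}=\sum_{i}y_{i}+\sum_{j}(d-c_{j})x_{j}\geq\sum_{i}y_{i}-d(n-m).
\]
Taking expectations, we get
\begin{equation}\label{eq:trace_upper}
\tr N\leq r\Big(n+(n-m)+\frac{(2p-1)m}{d}\Big).
\end{equation}
Inequality (\ref{eq:trace}) follows from (\ref{eq:trace_lower}) and (\ref{eq:trace_upper}).
\end{proof}

\begin{corollary}\label{cor:explicit}
If $U$ renders an $n$-node $(2k+1)$-$(2k+1)$-MAJORITY-BN controllable, then
\[
|U|\geq\frac{n}{25(k+3)}.
\]
\end{corollary}

\begin{proof}
We may assume that $U\neq V$. By Theorem \ref{thm:surjective}, Theorem \ref{thm:trace} applies to the rows of $A$ that belong to nodes outside $U$. Take $q=1/(5d+1)$. Then $r=1/\sqrt{5d}$ and $2p-1\geq2e^{-1/5}-1>0.637$. With $\delta=|U|/n$, inequality (\ref{eq:trace}) gives
\[
0.637\Big(1-\frac1d\Big)-2.637\,\delta\leq\sqrt{5d\delta}.
\]
Suppose that $\delta<\frac{1}{25(k+3)}=\frac{0.08}{d+5}$. Since $2.637\cdot0.08<0.637/3$ and $\sqrt{0.4}<0.637$, it follows that
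\[
1-\frac1d-\frac{1}{3(d+5)}<\sqrt{\frac{d}{d+5}}.
\]
For $d=3$ this reads $5/8<\sqrt{3/8}$, which is false. For $d\geq5$ the left side is at least $1-\frac{7}{3(d+5)}$ and the right side is at most $1-\frac{5}{2(d+5)}$, which is again a contradiction.
\end{proof}

\section{Correlation Between Inputs and Outputs of Threshold Functions}\label{section:correlation}

Gotsman and Linial showed that a threshold function of uniform random bits has at least half of its Fourier weight in degrees $0$ and $1$ \cite{GL}. In this section, we prove a counterpart for $n$ threshold functions whose common input is only known to have small deficiency. The weights may be arbitrary real numbers. The proof writes the weight matrix as a bounded matrix plus a matrix of low rank, and shows that the second part says little about the output.

\begin{theorem}\label{thm:correlation}
There are absolute constants $\alpha,\varepsilon_{0}\in(0,1)$ and $n_{0}\in\mathbb N$ with the following property. Let $n\geq n_{0}$ and $A\in\R^{n\times n}$. Let $X$ be a random vector in $\{\pm1\}^{n}$ such that $AX$ never has a zero entry, and put $Y=\sgn(AX)$. If $D(X)\leq\varepsilon_{0}n$ and $D(Y)\leq\varepsilon_{0}n$, then there is a matrix $W\in\R^{n\times n}$ with
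\[
\|W\|\leq1\qquad\text{and}\qquad\E\langle Y,WX\rangle\geq\alpha n.
\]
\end{theorem}

\begin{proof}
Let $\kappa$ be as in Lemma \ref{lemma:tools}(d). Fix $\beta\in(0,1/4)$ with $h(2\beta)\leq\kappa/8$, and put $K=800/\beta$. Next fix $\rho\in(0,1/4)$ with $2K\sqrt{h(2\rho)}\leq\beta/4$. Finally, fix $\varepsilon_{0}>0$ such that
\[
\varepsilon_{0}\leq\kappa\rho/32,\qquad \varepsilon_{0}\leq h(2\rho),\qquad 4\rho^{-1/2}(8\varepsilon_{0})^{1/4}\leq1.
\]
Write $Z=AX$. Multiplying the rows of $A$ by positive numbers does not change $Y$. We may therefore assume that
\begin{equation}\label{eq:quantile}
\Pr(|Z_{i}|>1)\leq\beta\leq\Pr(|Z_{i}|\geq1)\qquad\text{for all } i.
\end{equation}

\emph{Step 1: all rows of $A$ lie within distance $4$ of a subspace of dimension at most $s=\lfloor\rho n\rfloor$.}
This is clear if $A$ has rank at most $s$. Otherwise, choose a set $S$ of $s$ rows that span a parallelepiped of the largest $s$-dimensional volume. Suppose that some row has distance more than $4$ from their span. Exchanging it for a row in $S$ cannot increase the volume. Hence each row in $S$ has distance more than $4$ from the span of the other rows in $S$.

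Let $S'\subseteq S$ have size $s'\geq(1-2\beta)s$, and let $A_{S'}$ be the corresponding submatrix. Each diagonal entry of $(A_{S'}A_{S'}^{T})^{-1}$ is the inverse square of the distance from one row of $A_{S'}$ to the span of the others (see \cite[Lemma A.4]{TV}). The trace of this matrix is thus at most $s'/16$. Consequently, the number $r$ of singular values of $A_{S'}$ that are at least $\sqrt8$ satisfies $r\geq s'/2\geq s/4$. Let $P$ be the orthogonal projection onto the span of the corresponding right singular vectors. If $|(Ax)_{i}|\leq1$ for all $i\in S'$, then $\|Px\|^{2}\leq s'/8\leq r/4$. By Lemma \ref{lemma:tools}(d), this has probability at most $2e^{-\kappa s/4}$ for $x=\Xi$.

Let $\mathcal E$ be the set of all $x\in\{\pm1\}^{n}$ such that $|(Ax)_{i}|>1$ for at most $2\beta s$ indices $i\in S$. There are at most $e^{h(2\beta)s}$ choices of $S'$, so $p:=\Pr(\Xi\in\mathcal E)\leq2e^{-\kappa s/8}$. On the other hand, (\ref{eq:quantile}) and Markov's inequality give $\Pr(X\in\mathcal E)\geq1/2$. Lemma \ref{lemma:tools}(a) with $f=\ln(1/p)\mathbf 1_{\mathcal E}$ yields $\frac12\ln(1/p)\leq D(X)+\ln2$, and hence
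\[
\frac{\kappa\lfloor\rho n\rfloor}{16}\leq\frac{\kappa\rho n}{32}+\frac32\ln2.
\]
This is false for $n\geq n_{0}$ if $n_{0}$ is large enough, which proves the claim.

\emph{Step 2: splitting the matrix.}
Project the rows of $A$ onto the orthogonal complement of the subspace from Step 1. The resulting matrix has Frobenius norm at most $4\sqrt n$, so at most $\rho n$ of its singular values exceed $4\rho^{-1/2}$. Replacing these singular values by zero gives a matrix $B$ such that
\[
A=B+L,\qquad\operatorname{rank}L\leq2\rho n,\qquad\|B\|_{F}\leq4\sqrt n,\qquad\|B\|\leq4\rho^{-1/2}.
\]
By Lemma \ref{lemma:tools}(c), we can couple $X$ with $\Xi$ so that $\E\|X-\Xi\|^{2}\leq\sqrt{8\varepsilon_{0}}\,n$. Since $\E\|B\Xi\|^{2}=\|B\|_{F}^{2}$, we obtain
\begin{equation}\label{eq:BX}
\big(\E\|BX\|^{2}\big)^{1/2}\leq\|B\|_{F}+\|B\|(8\varepsilon_{0})^{1/4}\sqrt n\leq5\sqrt n.
\end{equation}

\emph{Step 3: the part of low rank.}
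Fix $v\in\R$, and let $\mathbf 1$ be the all-ones vector. By Lemma \ref{lemma:tools}(e), the vector $\sgn(LX-v\mathbf 1)$ always lies in a fixed set $\Sigma$ of at most $e^{h(2\rho)n}$ sign vectors. For $t>0$ and $z\in\Sigma$ we have $\E e^{t\langle\Xi,z\rangle}\leq e^{t^{2}n/2}$. Lemma \ref{lemma:tools}(a), applied to $Y$, therefore gives
\[
t\,\E\max_{z\in\Sigma}\langle Y,z\rangle\leq D(Y)+h(2\rho)n+\frac{t^{2}n}{2}\leq 2h(2\rho)n+\frac{t^{2}n}{2}.
\]
With $t=2\sqrt{h(2\rho)}$, we get $\E\langle Y,\sgn(LX-v\mathbf 1)\rangle\leq2\sqrt{h(2\rho)}\,n$. Define
\[
\phi(\theta)=\max(-K,\min(\theta,K))=\frac12\int_{-K}^{K}\sgn(\theta-v)\,dv.
\]
Integrating over $v$ shows that
\begin{equation}\label{eq:lowrank}
\E\langle Y,\phi(LX)\rangle\leq2K\sqrt{h(2\rho)}\,n\leq\beta n/4.
\end{equation}

\emph{Step 4: the bounded part.}
For all real numbers $b$ and $\theta$,
\begin{equation}\label{eq:pointwise}
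\sgn(b+\theta)\,(b+\phi(\theta))\geq\mathbf 1[\,|b+\theta|\geq1\,]-\frac{8b^{2}}{K}.
\end{equation}
Indeed, if $|\theta|\leq K$, the left side equals $|b+\theta|$. If $|\theta|>K$ and $|b|\leq K/2$, it is at least $K/2\geq1$. If $|b|>K/2$, it is at least $-3|b|\geq1-4|b|\geq1-8b^{2}/K$.

Apply (\ref{eq:pointwise}) with $b=(BX)_{i}$ and $\theta=(LX)_{i}$, sum over $i$ and take expectations. By (\ref{eq:quantile}), (\ref{eq:BX}) and (\ref{eq:lowrank}),
\[
\E\langle Y,BX\rangle\geq\beta n-\frac{200n}{K}-\frac{\beta n}{4}=\frac{\beta n}{2}.
\]
The theorem follows with $W=\sqrt\rho\,B/4$ and $\alpha=\beta\sqrt\rho/8$.
\end{proof}

\section{Stronger Lower Bounds for $(2k+1)$-$(2k+1)$-MAJORITY-BNs}\label{section:majority}

In this section, $F(x)=\sgn(Ax)$ is the update rule of an $n$-node $d$-$d$-MAJORITY-BN, $X$ is a random vector in $\{\pm1\}^{n}$, and $Z=AX$. We begin with a lemma on how a linear combination of the smoothed outputs depends on a single input (Lemma \ref{lemma:split}). The key result is Theorem \ref{thm:margins}: if $d$ is large and $F$ is injective on the support of a vector of small deficiency, then a constant proportion of the majority votes are unusually close. From it we derive the bound on $|\Img F|$ (Theorem \ref{thm:image}) and the two remaining lower bounds (Corollary \ref{cor:main} and Theorem \ref{thm:codegree}). The section ends with a comparison with \cite{FWC}.

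\begin{definition}\label{def:admissible}
Let $0<\eta\leq1/12$ and $0<\tau\leq1$. We call $X$ \emph{$(\eta,\tau)$-admissible} if
\[
\max\Big(\frac{D(X)}{n},\frac1d\Big)\leq\eta^{6}\tau^{8}.
\]
In this case we put $\sigma=\tau\sqrt d$ and $\psi(z)=\tanh(z/\sigma)$. For a matrix $W\in\R^{n\times n}$, we define
\[
G_{j}=\sum_{i}W_{ij}\psi(Z_{i}),\qquad a_{j}=\sum_{i}W_{ij}A_{ij}\psi'(Z_{i})\qquad(j=1,\ldots,n).
\]
\end{definition}

Note that $\sigma\geq\eta^{-3}$, that $0<\psi'\leq1/\sigma$, and that $|\psi''|\leq1/\sigma^{2}$. Below, $J$ is a uniformly random element of $\{1,\ldots,n\}$, independent of $X$. The next lemma says that $G_{J}$ is close to $a_{J}X_{J}$ plus a term that is almost independent of $X_{J}$. The term $a_{J}X_{J}$ is an analogue of the Onsager reaction term of spin glass theory \cite{TAP}, and the proof is a version of the leave-one-out argument used in that field.

\begin{lemma}\label{lemma:split}
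Let $X$ be $(\eta,\tau)$-admissible and $\|W\|\leq1$. There are real random variables $\Gamma,b$ and a uniform sign $\xi\in\{\pm1\}$, independent of $(\Gamma,b)$, such that
\begin{equation}\label{eq:split}
\|a_{J}-b\|_{L^{2}}\leq4\eta,\qquad\|G_{J}-(\Gamma+b\xi)\|_{L^{2}}\leq8\eta.
\end{equation}
Moreover,
\begin{equation}\label{eq:moments}
\|a_{J}\|_{L^{2}}\leq2,\qquad\big|\E a_{J}-\E[X_{J}G_{J}]\big|\leq14\eta.
\end{equation}
\end{lemma}

\begin{proof}
Put $q=\eta^{2}\tau^{4}$, so that $q\leq1/2$ and $qd\geq1$. Let $Q$ contain each index independently with probability $q$, independently of $(X,J)$. Write $Q^{+}=Q\cup\{J\}$ and $Q^{-}=Q\setminus\{J\}$. For a set $R$ of indices, let
\[
Z_{i}(R)=\frac{1}{1-q}\sum_{l\notin R}A_{il}X_{l}.
\]
We define
\[
\Gamma=\sum_{i}W_{iJ}\psi(Z_{i}(Q^{+})),\qquad b=\sum_{i}W_{iJ}A_{iJ}\psi'(Z_{i}(Q^{+})).
\]
The columns of $W$ have norm at most $1$, so
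\begin{equation}\label{eq:column}
\sum_{i}|W_{ij}|A_{ij}\leq\sqrt d\qquad\text{for all } j.
\end{equation}
In particular, $|b|\leq1/\tau$.

We first construct $\xi$. For each fixed $R$, subadditivity of entropy gives
\[
\sum_{j\in R}\big(\ln2-H(X_{j}\mid X_{R^{c}})\big)\leq|R|\ln2-H(X_{R}\mid X_{R^{c}})\leq D(X).
\]
Let $\mathcal F$ consist of $J$, $Q^{+}$ and the coordinates of $X$ outside $Q^{+}$. Averaging the last inequality over $R=Q$ shows that
\[
\ln2-H(X_{J}\mid\mathcal F)\leq\frac{D(X)}{qn}\leq\eta^{4}\tau^{4}.
\]
Since $\ln2-h(p)\geq2(p-\frac12)^{2}$, it follows that $\E\,|\Pr(X_{J}=1\mid\mathcal F)-\frac12|\leq\eta^{2}\tau^{2}$. Hence there is a uniform sign $\xi$, independent of $\mathcal F$, with $\Pr(\xi\neq X_{J})\leq\eta^{2}\tau^{2}$, that is,
\begin{equation}\label{eq:xi}
\|X_{J}-\xi\|_{L^{2}}\leq2\eta\tau.
\end{equation}
Both $\Gamma$ and $b$ are determined by $\mathcal F$, so $\xi$ is independent of $(\Gamma,b)$.

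Given $X$, the variable $Z_{i}(Q)$ has mean $Z_{i}$ and variance $qd/(1-q)$. Thus
\begin{equation}\label{eq:variance}
\E(Z_{i}(Q)-Z_{i})^{2}\leq2qd.
\end{equation}
Adding one index to $Q$ changes $Z_{i}(Q)$ by at most $2\leq2\sqrt{qd}$. For all fixed $i$ and $j$, we therefore have $\|Z_{i}(Q\cup\{j\})-Z_{i}\|_{L^{2}}\leq4\sqrt{qd}$. Conditioning on $J$ and using (\ref{eq:column}), we get
\[
\|a_{J}-b\|_{L^{2}}\leq\sqrt d\cdot\frac{4\sqrt{qd}}{\sigma^{2}}=4\eta.
\]

Next, let $\Gamma^{-}=\sum_{i}W_{iJ}\psi(Z_{i}(Q^{-}))$. For fixed $j$, the set $Q\setminus\{j\}$ has the law of $Q$ conditioned on the event $j\notin Q$, whose probability is at least $1/2$. Together with $\|W\|\leq1$ and (\ref{eq:variance}), this gives
\[
\E(\Gamma^{-}-G_{J})^{2}\leq\frac2n\,\E\big\|W^{T}\big(\psi(Z(Q))-\psi(Z)\big)\big\|^{2}\leq\frac{4qd}{\sigma^{2}}\leq(2\eta)^{2}.
\]
Since $Z_{i}(Q^{-})=Z_{i}(Q^{+})+A_{iJ}X_{J}/(1-q)$, Taylor's theorem and (\ref{eq:column}) give
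\[
\Big|\Gamma^{-}-\Gamma-\frac{bX_{J}}{1-q}\Big|\leq\frac{2\sqrt d}{\sigma^{2}}=\frac{2}{\tau^{2}\sqrt d}\leq2\eta.
\]
Replacing $bX_{J}/(1-q)$ by $bX_{J}$ costs at most $2q/\tau\leq2\eta$. By (\ref{eq:xi}), replacing $bX_{J}$ by $b\xi$ costs at most $2\eta$ in $L^{2}$. These four estimates prove the second inequality in (\ref{eq:split}).

Finally, $\E G_{J}^{2}=\frac1n\E\|W^{T}\psi(Z)\|^{2}\leq1$. By the independence of $\xi$, we have $\|b\|_{L^{2}}\leq\|\Gamma+b\xi\|_{L^{2}}\leq1+8\eta$, so $\|a_{J}\|_{L^{2}}\leq1+12\eta\leq2$. For the same reason, $\E b=\E[\xi(\Gamma+b\xi)]$. By (\ref{eq:split}) and (\ref{eq:xi}), this differs from $\E[X_{J}G_{J}]$ by at most $10\eta$ and from $\E a_{J}$ by at most $4\eta$.
\end{proof}

The next proof rests on a classical observation about characteristic functions. The characteristic function of $\Gamma+b\xi$, with $b$ fixed, vanishes at $\pi/(2b)$. That of a sum of many small independent terms stays positive on a long interval.

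\begin{theorem}\label{thm:margins}
There is an absolute constant $\eta\in(0,1/12]$ with the following property. Let $n\geq n_{0}$ and $0<\tau\leq1$. If $X$ is $(\eta,\tau)$-admissible and $F$ is injective on the support of $X$, then
\[
\mu:=\frac1n\sum_{i=1}^{n}\E\sech^{2}\Big(\frac{Z_{i}}{\tau\sqrt d}\Big)>\eta.
\]
\end{theorem}

\begin{proof}
We assume that $\mu\leq\eta$ and derive a contradiction for small $\eta$. In this proof, $o(1)$ denotes a quantity whose absolute value is bounded by a function of $\eta$ alone that tends to $0$ as $\eta\to0$. For example, $1/\sigma=o(1)$.

\emph{Step 1: choice of a matrix.}
Let $Y=F(X)$. By injectivity, $D(Y)=D(X)\leq\eta^{6}n$. For small $\eta$, Theorem \ref{thm:correlation} provides $W$ with $\|W\|\leq1$ and $\E\langle Y,WX\rangle\geq\alpha n$. Since $(1-|t|)^{2}\leq1-t^{2}$ for $|t|\leq1$, we have
\begin{equation}\label{eq:smooth}
\E\|Y-\psi(Z)\|^{2}\leq\mu n\leq\eta n.
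\end{equation}
Hence $\E[X_{J}G_{J}]=\frac1n\E\langle\psi(Z),WX\rangle\geq\alpha-\sqrt\eta$, and (\ref{eq:moments}) gives $\E a_{J}\geq\alpha-o(1)$.

Put $\gamma=\alpha/7$. Obtain $W^{*}$ from $W$ by replacing every entry of absolute value more than $\gamma$ with zero, and define $G^{*}_{j}$ and $a^{*}_{j}$ from $W^{*}$ as in Definition \ref{def:admissible}. Each removed entry satisfies $|W_{ij}|\leq W_{ij}^{2}/\gamma$. Thus the absolute values in any row or column of $W-W^{*}$ sum to at most $1/\gamma$. It follows that
\[
\|W^{*}\|\leq1+\frac1\gamma,\qquad|a^{*}_{j}-a_{j}|\leq\frac{1}{\gamma\sigma}=o(1).
\]
The columns of $W^{*}$ still have norm at most $1$. For small $\eta$, we have $\E a^{*}_{J}\geq3\alpha/4$ and $\|a^{*}_{J}\|_{L^{2}}\leq3$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:often}
\Pr(a^{*}_{J}\geq\alpha/2)\geq\alpha^{2}/144.
\end{equation}

\emph{Step 2: a test function.}
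Let $\omega:\R\to[0,1]$ equal $0$ on $(-\infty,\alpha/4]$, equal $1$ on $[\alpha/2,\infty)$, and be linear in between. Define
\[
\varphi(g,a)=\omega(a)\cos\frac{\pi g}{2a},
\]
with $\varphi(g,a)=0$ for $a\leq\alpha/4$. For an absolute constant $C$,
\[
|\varphi(g,a)-\varphi(\tilde g,\tilde a)|\leq C|g-\tilde g|+C(1+|g|)|a-\tilde a|.
\]
Also $\|G^{*}_{J}\|_{L^{2}}\leq1+1/\gamma$. Consequently, $\E\varphi(G^{*}_{J},a^{*}_{J})$ changes by $o(1)$ if each argument is changed by $o(1)$ in $L^{2}$.

Apply Lemma \ref{lemma:split} to $W^{*}/(1+1/\gamma)$ and multiply the resulting variables $\Gamma,b$ by $1+1/\gamma$. Then $(\Gamma+b\xi,b)$ is within $o(1)$ of $(G^{*}_{J},a^{*}_{J})$ in $L^{2}$. Since $\cos(v+\frac\pi2)+\cos(v-\frac\pi2)=0$, we have $\varphi(\Gamma+b,b)+\varphi(\Gamma-b,b)=0$. Averaging over $\xi$ therefore gives
\begin{equation}\label{eq:zero}
\E\varphi(G^{*}_{J},a^{*}_{J})=o(1).
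\end{equation}

\emph{Step 3: a second evaluation.}
We approximate $a^{*}$ by a vector of small entropy, using random sampling as in Maurey's empirical method. Given $X$, let $\zeta_{1},\ldots,\zeta_{n}\in\{0,1\}$ be independent with means $\psi'(Z_{i})\leq1/\sigma$, and put
\[
\tilde a_{j}=\sum_{i}W^{*}_{ij}A_{ij}\zeta_{i}.
\]
Given $X$, the variable $\tilde a_{j}$ has mean $a^{*}_{j}$ and variance at most $1/\sigma$. Moreover, $H(\zeta)\leq h(1/\sigma)n=o(1)\,n$. By Lemma \ref{lemma:tools}(c), applied to $Y$, there is a uniform vector $\Xi$, independent of $\zeta$, with $\E\|Y-\Xi\|^{2}=o(1)\,n$.

Put $\tilde G_{j}=\sum_{i}W^{*}_{ij}\Xi_{i}$, and take $J$ independent of $(X,\zeta,\Xi)$. By (\ref{eq:smooth}) and the bound on $\|W^{*}\|$, the pair $(\tilde G_{J},\tilde a_{J})$ is within $o(1)$ of $(G^{*}_{J},a^{*}_{J})$ in $L^{2}$.

Now condition on $(\zeta,J)$ and suppose that $\tilde a_{J}>\alpha/4$. Then $t=\pi/(2\tilde a_{J})\leq1/\gamma$, so $|tW^{*}_{iJ}|\leq1$ for all $i$. Since $\cos v\geq e^{-v^{2}}$ for $|v|\leq1$,
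\[
\E\big[\cos(t\tilde G_{J})\mid\zeta,J\big]=\prod_{i}\cos(tW^{*}_{iJ})\geq e^{-t^{2}}\geq e^{-1/\gamma^{2}}.
\]
The function $\omega$ is Lipschitz, so (\ref{eq:often}) gives $\E\omega(\tilde a_{J})\geq\alpha^{2}/144-o(1)$. Hence
\[
\E\varphi(G^{*}_{J},a^{*}_{J})=\E\varphi(\tilde G_{J},\tilde a_{J})+o(1)\geq\frac{\alpha^{2}}{144}\,e^{-1/\gamma^{2}}-o(1).
\]
As $\alpha$ and $\gamma$ are absolute constants, this contradicts (\ref{eq:zero}) when $\eta$ is a sufficiently small absolute constant.
\end{proof}

From now on, $\eta$ is the constant of Theorem \ref{thm:margins}. Define $\varepsilon\geq0$ by
\begin{equation}\label{eq:epsilon}
|\Img F|=2^{n}e^{-\varepsilon n}.
\end{equation}
Choose one predecessor of each state in $\Img F$, and let $X$ be uniformly distributed on the chosen states. Then $F$ is injective on the support of $X$, and $D(X)=D(F(X))=\varepsilon n$. Replacing the BN with several disjoint copies of itself does not change $\varepsilon$, $d$ or the codegree. When we bound $\varepsilon$, we may therefore assume that $n\geq n_{0}$.

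\begin{theorem}\label{thm:image}
There is an absolute constant $c>0$ such that, for every odd $d\geq3$, the update rule of every $n$-node $d$-$d$-MAJORITY-BN satisfies
\[
|\Img F|\leq2^{\,n-cn(\ln d)/d}.
\]
\end{theorem}

\begin{proof}
It suffices to show that $\varepsilon\geq c(\ln d)/d$. Choose an absolute constant $d_{0}$ such that $(\ln d)/d\leq\eta^{6}d^{-1/2}$ and $\eta\ln d\geq32\ln3$ for all $d\geq d_{0}$.

\emph{Case 1: $d\geq d_{0}$.}
We may assume that $\varepsilon\leq(\ln d)/d$. Then $X$ is $(\eta,\tau)$-admissible for $\tau=d^{-1/16}$, and Theorem \ref{thm:margins} gives $\mu>\eta$.

Let $v_{i}(x)=\sech^{2}((Ax)_{i}/\sigma)\in[0,1]$, which depends only on $x_{T_{i}}$. The sum $(A\Xi)_{i}$ takes each odd value with probability at most $\binom dk2^{-d}\leq d^{-1/2}$. Since $\sech^{2}$ is unimodal,
\[
\E v_{i}(\Xi)\leq\frac{1}{\sqrt d}\Big(1+\frac12\int_{\R}\sech^{2}(z/\sigma)\,dz\Big)=\frac{1+\sigma}{\sqrt d}\leq2\tau.
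\]
By convexity, $\tau^{-v}\leq1+v/\tau$ for $v\in[0,1]$, so $\E\tau^{-v_{i}(\Xi)}\leq3$. Lemma \ref{lemma:tools}(a), applied to $X_{T_{i}}$, now gives
\[
\ln(1/\tau)\,\E v_{i}(X)\leq D(X_{T_{i}})+\ln3.
\]
Averaging over $i$ and using Lemma \ref{lemma:tools}(b), we get $\frac{\eta}{16}\ln d\leq d\varepsilon+\ln3$. Hence $\varepsilon\geq\eta(\ln d)/(32d)$.

\emph{Case 2: $d<d_{0}$.}
Here any positive lower bound on $\varepsilon$ that depends only on $d$ is enough. As in \cite[Section 5]{FWC}, we use the positive correlation of majority functions with a common input. Let $p_{k}=\binom{2k}{k}4^{-k}$, which equals $\E[f_{i}(\Xi)\Xi_{j}]$ for $j\in T_{i}$. Suppose that $T=T_{i}\cap T_{i'}$ is non-empty. Given $\Xi_{T}$, the variables $f_{i}(\Xi)$ and $f_{i'}(\Xi)$ are independent and have the same mean. Hence
\[
\E[f_{i}(\Xi)f_{i'}(\Xi)]=\E\big[\E[f_{i}(\Xi)\mid\Xi_{T}]^{2}\big]\geq p_{k}^{2}.
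\]
Let $\Phi(y)=\sum_{i\neq i'}|T_{i}\cap T_{i'}|\,y_{i}y_{i'}$. Then $\E\Phi(\Xi)=0$ and $\E\Phi(F(\Xi))\geq p_{k}^{2}n$. Changing one coordinate changes $\Phi$ by at most $4d^{2}$ and $\Phi\circ F$ by at most $4d^{3}$. Applying Lemma \ref{lemma:tools}(c) once to $X$ and once to $F(X)$, we get
\[
p_{k}^{2}n-4d^{3}\sqrt\varepsilon\,n\leq\E\Phi(F(X))\leq4d^{2}\sqrt\varepsilon\,n.
\]
Thus $\sqrt\varepsilon\geq p_{k}^{2}/(8d^{3})$.
\end{proof}

\begin{corollary}\label{cor:main}
Let $d=2k+1\geq3$, and let $c$ be the constant of Theorem \ref{thm:image}. If $U$ renders an $n$-node $d$-$d$-MAJORITY-BN controllable, then
\[
|U|\geq c\,\frac{\ln(2k+1)}{2k+1}\,n.
\]
\end{corollary}

\begin{proof}
Combine Theorem \ref{thm:image} with the inequality $|\Img F|\geq2^{n-|U|}$ of Theorem \ref{thm:surjective}.
\end{proof}

\begin{example}\label{ex:sharp}
Theorem \ref{thm:image} is sharp up to the value of $c$. Let $d+1$ divide $n$, and split the nodes into blocks of size $d+1$. Let each node take the majority of the other $d$ nodes in its block. This is the block function of \cite[Proposition 3.15]{FSAC}. If $x$ sums to zero on every block, then $F(x)=-x$. Since $\binom{d+1}{(d+1)/2}\geq2^{d+1}/\sqrt{2d+2}$, we obtain
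\[
|\Img F|\geq2^{\,n-n\log_{2}(2d+2)/(2d+2)}.
\]
\end{example}

In this example, two nodes of a block share almost all of their inputs. If the input sets overlap little, the dependence on the degree disappears.

\begin{theorem}\label{thm:codegree}
There is an absolute constant $c'>0$ such that the following holds for every odd $d\geq3$ and every $\lambda\geq1$. If $U$ renders an $n$-node $d$-$d$-MAJORITY-BN of codegree at most $\lambda$ controllable, then $|U|\geq c'n/\lambda^{4}$.
\end{theorem}

\begin{proof}
Let $\varepsilon$ be as in (\ref{eq:epsilon}) and put $\tau=\eta/\sqrt{8\lambda}$. We claim that
\begin{equation}\label{eq:not_admissible}
\max(\varepsilon,1/d)>\eta^{6}\tau^{8}=\frac{\eta^{14}}{(8\lambda)^{4}}.
\end{equation}
Suppose not. As above, we may assume that $n\geq n_{0}$. Then $X$ is $(\eta,\tau)$-admissible, and $\mu>\eta$ by Theorem \ref{thm:margins}.

Take a polar decomposition $A=MW$, where $M=(AA^{T})^{1/2}$ and $W$ is orthogonal. Then $\sum_{j}W_{ij}A_{ij}=M_{ii}$. We have $(M^{2})_{ii}=d$ and
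\[
(M^{4})_{ii}=\sum_{i'}|T_{i}\cap T_{i'}|^{2}\leq d^{2}+\lambda d(d-1)\leq2\lambda d^{2}.
\]
H\"older's inequality in an eigenbasis of $M$ gives $((M^{2})_{ii})^{3}\leq(M_{ii})^{2}(M^{4})_{ii}$. Hence $M_{ii}\geq\sqrt{d/(2\lambda)}$. For this matrix $W$, it follows that
\[
\E a_{J}=\frac1n\sum_{i}M_{ii}\,\E\psi'(Z_{i})\geq\sqrt{\frac{d}{2\lambda}}\cdot\frac{\mu}{\sigma}=\frac{2\mu}{\eta}>2.
\]
This contradicts (\ref{eq:moments}) and proves (\ref{eq:not_admissible}).

Theorem \ref{thm:surjective} gives $|U|/n\geq\varepsilon$, and Corollary \ref{cor:explicit} gives $|U|/n\geq1/(34d)$. The result follows from (\ref{eq:not_admissible}) with $c'=\eta^{14}/(34\cdot8^{4})$.
\end{proof}

BNs of codegree $1$ exist for every odd $d\geq3$. For instance, one can take $n\geq2^{d}$ and $T_{i}=\{i+1,i+2,i+4,\ldots,i+2^{d-1}\}$ modulo $n$.

We finish by comparing our bounds with the earlier one, which reads as follows in our notation.

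\begin{theorem}[{\cite[Corollary 5.8]{FWC}}]\label{thm:old}
Let $p_{k}=\binom{2k}{k}4^{-k}$ and $\ell_{k}=-\log_{2}(1-p_{k}^{2})$. If $U$ renders an $n$-node $(2k+1)$-$(2k+1)$-MAJORITY-BN controllable, then
\[
\frac{|U|}{n}\geq\frac{2k\ell_{k}}{4k^{2}(4k+3)+(2k+1)\ell_{k}}.
\]
\end{theorem}

Since $p_{k}^{2}\sim1/(\pi k)$, this bound is asymptotic to $1/(8\pi k^{3}\ln2)$. Corollary \ref{cor:main} thus gains a factor of order $k^{2}\log k$ as $k\to\infty$. The constants $c$ and $c'$ produced by our proofs are very small, so Corollary \ref{cor:explicit} is the bound to use for a concrete value of $k$. For $k\geq2$ we have $\ell_{k}\leq\ell_{2}<1/4$, so the bound of Theorem \ref{thm:old} is less than $\frac{1}{8k(4k+3)}$, which is less than $\frac{1}{25(k+3)}$. For $k=1$, Theorem \ref{thm:old} remains the better bound. Table \ref{table:comparison} lists some values.

\begin{table}[ht]
\centering
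\caption{Explicit general lower bounds for $|U|/n$, rounded to two digits.}\label{table:comparison}
\medskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & $k=1$ & $k=2$ & $k=10$ & $k=100$ \\ \hline
Theorem \ref{thm:old} & $2.8\cdot10^{-2}$ & $4.9\cdot10^{-3}$ & $5.3\cdot10^{-5}$ & $5.7\cdot10^{-8}$ \\ \hline
Corollary \ref{cor:explicit} & $1.0\cdot10^{-2}$ & $8.0\cdot10^{-3}$ & $3.1\cdot10^{-3}$ & $3.9\cdot10^{-4}$ \\ \hline
\end{tabular}
\end{table}

\section{Conclusions}\label{section:conclusions}

For majority BNs with $(2k+1)$-regular dependency graphs, we have raised the general lower bound on the number of control nodes from order $n/k^{3}$ to order $n\log k/k$, and we have given an explicit bound of order $n/k$. The underlying estimate for the number of states with a predecessor is sharp up to the constant in the exponent when $2k+2$ divides $n$. For BNs of bounded codegree, a proportion of the nodes that does not depend on $k$ must be controlled.

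Two questions remain open. The first is whether some absolute positive proportion of the nodes must be controlled in every $(2k+1)$-$(2k+1)$-MAJORITY-BN. The infimum of $|U|/n$ now lies between a constant multiple of $\log k/k$ and the value $k/(2k+2)$ from \cite{FSAC}. By Example \ref{ex:sharp}, a lower bound of larger order would have to use more than the size of $\Img F$. The second question is whether the present bounds extend to even degrees, where votes can be tied.

\end{document}
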